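# Degraded Quality Guarantees without Anytime Tasks: Exact Utilization Region and Optimal Speedup for Dual-Criticality Uniprocessor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the imprecise mixed-criticality model, low-criticality tasks continue with reduced budgets after a mode switch. Existing speedup results count the work done before the switch toward the reduced budget, as is appropriate for anytime computations. This paper removes that assumption for two criticality levels on one preemptive processor: an interrupted job may still need its whole reduced budget, unless finishing is cheaper.

For implicit-deadline sporadic tasks, we determine exactly which values of the four total utilizations guarantee online schedulability. The region is given by the inequality of Liu et al. together with its mirror image, and is attained by an EDF variant that uses processor sharing. We also prove that EDF-VD with explicit per-task scaling factors, which needs no processor sharing, has the optimal speedup factor 4/3 in this model, also when elastic tasks are present. The optimal speedup factor is found for every pair of utilization ratios. For independent jobs with arbitrary deadlines, and with processor sharing, it is the golden ratio.

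## I. Introduction

Mixed-criticality (MC) scheduling [1] lets functions with different assurance requirements share a processor. A high-criticality task has an optimistic and a pessimistic execution budget. When a job exceeds the optimistic one, the system enters high-criticality mode and, in the classical model, abandons all low-criticality work. For implicit-deadline sporadic tasks, EDF with virtual deadlines (EDF-VD) solves this problem with speedup factor 4/3, and no online algorithm does better [2].

Since abandoning tasks is often unacceptable, Burns and Baruah [3] proposed to keep them running with smaller budgets. Liu et al. [4] named this the *imprecise mixed-criticality* (IMC) model. They gave a utilization-based test and a speedup function whose maximum is again 4/3. This suggests that, in terms of worst-case speedup, degraded service costs no more than no service.

That conclusion depends on how an interrupted job is treated. In the IMC model, everything the job executed before the switch counts toward its reduced budget. This is right for an *anytime* computation, which produces an acceptable result first and improves it afterwards. It is wrong for a controller that first refines an estimate and must then compute and send a command. It is also wrong for a task that gives up an expensive algorithm and starts a cheap one. Such a job may have run for a long time and still need its entire reduced budget, with little time left.

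The difference matters. Without the anytime assumption, a task set can pass the test of [4] and be unschedulable by every online algorithm (Section III-D). Dual-rate fluid scheduling, which is speedup-optimal for anytime tasks [5], then needs speed at least 3/2 (Section V). It is thus unclear whether degraded service is inexpensive in general or only for one way of writing programs.

We answer this question for two criticality levels on one preemptive processor. In our model, an interrupted low-criticality job may need any amount up to the smaller of its unused full budget and its whole reduced budget. The contributions are as follows.

- **An exact utilization region** (Theorem 2). All implicit-deadline sporadic task sets with given total utilizations are schedulable online if and only if $U^{LO}\le1$, $U^{HI}\le1$ and
$$\max\{U_{HI}^{LO},\,U_{LO}^{HI}\}\,\bigl(U_{LO}^{LO}+U_{HI}^{HI}-1\bigr)\le(1-U^{LO})(1-U^{HI}).$$
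The algorithm attaining this region uses processor sharing. The first term of the maximum gives the inequality of [4], which we show to be exact for anytime tasks.

- **An optimal speedup factor** (Theorem 3). For the same task sets, EDF-VD with explicit per-task scaling factors has speedup factor 4/3. Before the switch it needs no information on how the low-criticality tasks degrade. The result extends to elastic tasks, which lengthen their periods (Theorem 5).

- **The exact speedup function** (Theorem 4). For implicit deadlines, we find the optimal speedup factor for every pair of utilization ratios, with and without the anytime assumption.

- **Arbitrary deadlines** (Theorem 6). For independent jobs arriving online, and with processor sharing, the optimal speedup factor is $(1+\sqrt5)/2$, as in the classical model.

The main difficulty is that both kinds of task can be behind at the switch. Our proof bounds their combined backlog by averaging over a family of nested busy intervals, with one interval for each high-criticality task.

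Section II reviews earlier work, and Section III defines the model and the algorithms. Section IV proves the tests and their exactness. Section V treats speedup factors, Sections VI and VII give the two extensions, and Section VIII concludes.

## II. Related Work

For the classical dual-criticality model, the optimal speedup factor is 4/3 for implicit-deadline tasks [2] and the golden ratio for job sets [6]. Our lower bounds use the indistinguishability argument of those papers.

Reduced budgets were analyzed under fixed priorities in [3], under EDF-VD in [4], and under fluid scheduling by Baruah, Burns and Guo [5]. The last two are the closest to this paper. Chen et al. [7] reduce the budgets step by step as more tasks overrun. All these works credit earlier execution to the reduced budget. Su and Zhu [8] lengthen periods instead. Baruah and Ekberg [9] compare several treatments of jobs that span the switch, including ones in which such jobs keep their full budgets. Their setting is semi-clairvoyant: a job announces its overrun on arrival. Here an overrun is discovered only by executing the job.

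Non-anytime degradation is well known outside MC scheduling. The imprecise computation literature distinguishes the milestone, sieve and multiple-version methods [10], and Kobayashi and Yamasaki [11] study mandatory wind-up parts. Russell and Zilberstein [12] make the related distinction between interruptible and contract algorithms. We know of no earlier utilization test or speedup bound for non-clairvoyant MC scheduling with wind-up parts or restarted fallback versions.

Our algorithms use known ingredients. Per-task virtual deadlines appear in [13]. Virtual deadlines are derived from fluid rates in [14], [15]. A priority that advances with the service received is the idea of VirtualClock [16]. What is new is the analysis, together with the choice of rates that makes it tight. We do not rely on the schedulability theorem of [4], and we make no claim about EDF-VD with one common scaling factor.

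## III. Preliminaries

### A. Task Model

A set of independent sporadic tasks runs on a preemptive unit-speed processor. Task $\tau_i$ has a criticality, LO or HI, and two budgets $C_i^{LO}>0$ and $C_i^{HI}\ge0$. Its minimum separation $T_i$ is also its relative deadline. A HI task has $C_i^{LO}\le C_i^{HI}$, and a LO task has $C_i^{LO}\ge C_i^{HI}$.

Let $u_i^{LO}=C_i^{LO}/T_i$ and $u_i^{HI}=C_i^{HI}/T_i$. As in [4], $U_X^Y$ is the sum of $u_i^Y$ over the tasks of criticality $X$. We assume there is at least one HI task, and write
$$a=U_{HI}^{LO},\qquad h=U_{HI}^{HI},\qquad b=U_{LO}^{LO},\qquad m=U_{LO}^{HI},$$
$$U^{LO}=a+b,\qquad U^{HI}=h+m,\qquad \varepsilon=b+h-1.$$
Thus $\varepsilon$ is the overload that results from reserving the larger budget of every task.

### B. Execution Semantics

- The system starts in LO mode, in which a job of $\tau_i$ executes for at most $C_i^{LO}$. Any job may finish early.
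- The system switches to HI mode when a HI job has received $C_i^{LO}$ without finishing.
- After the switch, a HI job needs at most $C_i^{HI}$ in total. So does a LO job released at or after the switch.
- An unfinished LO job that received $e$ units before the switch needs at most $R_i(e)$ further units by its deadline.

We call $R_i$ the *degradation rule* of the task. Our only assumption on it is
$$0\le R_i(e)\le\min\{C_i^{LO}-e,\;C_i^{HI}\}.\tag{1}$$
We refer to this as the *general IMC* (GIMC) model. It includes the following kinds of task, in any mixture.

- **Anytime tasks**, with $R_i(e)=\max\{C_i^{HI}-e,0\}$. This is the model of [4].
- **Wind-up tasks**, in which an optional part of length $C_i^{LO}-C_i^{HI}$ precedes a mandatory part of length $C_i^{HI}$. The upper bound in (1) is attained.
- **Sieve tasks**, in which optional segments are interleaved in any order with mandatory segments of total length $C_i^{HI}$.
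- **Fallback tasks**, which at the switch either finish the full version or start a separate version of length $C_i^{HI}$, whichever is cheaper. The upper bound is again attained.

In LO mode, a LO job executes only its full-quality code, in the given order. The classical model is the case in which $C_i^{HI}=0$ for all LO tasks.

An *online* algorithm is deterministic, knows the task parameters, and learns of releases and completions when they happen. It may use *processor sharing*, that is, run several jobs at rates whose sum is at most the processor speed. It *schedules* a task set if every job receives the execution it needs by its deadline in every run. We analyze one switch. Returning to LO mode when no job is pending starts a new run.

### C. Two EDF Algorithms with Virtual Deadlines

Let $c=1$ if $\varepsilon\le0$. Otherwise let
$$c=\frac{1-U^{LO}}{h-a}=\frac{1-U^{LO}}{1-U^{LO}+\varepsilon}.$$
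Our tests ensure that $0<c\le1$. For a HI task, define
$$\delta_i=c\,(u_i^{HI}-u_i^{LO}),\qquad \theta_i=u_i^{LO}+\delta_i.$$
For a LO task, let $\theta_i=u_i^{LO}$. The spare capacity of LO mode is thus divided among the HI tasks in proportion to their possible overruns.

In LO mode, both algorithms execute an unfinished job with the earliest virtual deadline. The virtual deadline of a LO job is its real deadline. For a HI job that was released at $r$ and has executed $e$ units, it is defined as follows.

- **EDF-PVD** (per-task virtual deadlines) uses $r+C_i^{LO}/\theta_i$. This is EDF-VD with scaling factor $u_i^{LO}/\theta_i$ for task $\tau_i$. Ties are broken arbitrarily.
- **EDF-SVD** (sliding virtual deadlines) uses $r+e/\theta_i$. Ties favor LO jobs. If only HI jobs have the earliest virtual deadline, they share the processor in proportion to their rates $\theta_i$, so their virtual deadlines advance together.

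In HI mode, both algorithms use EDF with the real deadlines.

Under either algorithm, the virtual deadline $q$ of a job is continuous and nondecreasing in time, and it changes only while the job executes. We keep its last value after the job finishes. Throughout LO mode, every job satisfies
$$e\le\theta_i(q-r)\le C_i^{LO},\qquad\text{and hence}\qquad q\le r+T_i.\tag{2}$$

### D. An Illustrative Example

| Task | Criticality | $C_i^{LO}$ | $C_i^{HI}$ | $T_i$ |
|---|---|---|---|---|
| $\tau_1$ | LO | 80 | 40 | 100 |
| $\tau_2$ | HI | 3 | 30 | 60 |

For $\varepsilon>0$, the test of [4, Theorem 3] is $a/(1-b)\le(1-h-m)/(b-m)$, which rearranges to
$$a\,\varepsilon\le(1-U^{LO})(1-U^{HI}).\tag{3}$$
The task set above passes, since both sides equal $0.015$.

Now let $\tau_1$ be a wind-up task. Release a job of $\tau_1$ at time 0 and an overrunning job of $\tau_2$ at time 40. By time 40, the first job has executed at most its optional part. The two jobs therefore need at least $40+30$ units in $[40,100]$, and a deadline is missed.

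## IV. Schedulability Analysis

We analyze the two algorithms together. Put
$$(M,\chi)=(a+m,\;1)\ \text{ for EDF-PVD},\qquad (M,\chi)=(\max\{a,m\},\;0)\ \text{ for EDF-SVD}.$$
In Sections IV-A and IV-B we assume
$$U^{LO}\le1,\qquad U^{HI}\le1,\qquad M\varepsilon\le(1-U^{LO})(1-U^{HI}).\tag{4}$$

Let $\eta=1/c-1$, so that $u_i^{HI}-u_i^{LO}=(1+\eta)\delta_i$ for every HI task. We may assume
$$\sum_i\theta_i=1,\qquad 0\le\eta M\le1-U^{HI}.\tag{5}$$
Indeed, if $\varepsilon>0$, then (4) forces $U^{LO}<1$. In that case $\sum\delta_i=1-U^{LO}$ and $\eta=\varepsilon/(1-U^{LO})$, which gives (5). If $\varepsilon\le0$, then $\eta=0$ and $\sum\theta_i=1+\varepsilon$. When $\varepsilon<0$, we add a LO task with $u^{LO}=-\varepsilon$ and $u^{HI}=0$ that never releases a job. This does not change the schedule.

### A. Low Criticality Mode

Fix a time $t$ no later than the switch.

**Definition 1.** For a number $p$, let $A(p)$ be the largest $A\ge0$ such that, throughout $(t-A,t)$, the processor is fully used by jobs whose virtual deadlines at that moment are at most $p$. We call $[t-A(p),t]$ the *level-$p$ interval*.

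The function $A(p)$ is nondecreasing.

**Proposition 1.** *A job that executes in the level-$p$ interval was released in it and has virtual deadline at most $p$ at time $t$. A job that is unfinished at $t$ with virtual deadline at most $p$ was also released in it.*

*Proof.* Suppose that a job of either kind was released at $r<t-A(p)$. Virtual deadlines do not decrease, so throughout $[r,t-A(p))$ the job was unfinished with virtual deadline at most $p$. The processor was then fully used by jobs with virtual deadlines at most $p$, contradicting the maximality of $A(p)$. The bound at time $t$ holds because a virtual deadline is continuous and changes only during execution. ∎

**Lemma 1.** *Every job that is unfinished at $t$ has virtual deadline at least $t$. Consequently, no deadline before the switch is missed.*

*Proof.* Suppose that an unfinished job has virtual deadline $p<t$. By Proposition 1, its release time lies in $[t-A(p),p]$.

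By Proposition 1 and (2), any job of $\tau_i$ that executes in the level-$p$ interval has a release time $r\in[t-A(p),p]$ and executes at most $\theta_i\min\{T_i,p-r\}$. Releases are at least $T_i$ apart, so $\tau_i$ executes at most $\theta_i(p-t+A(p))$ in the interval. Summing over the tasks gives $A(p)\le p-t+A(p)$, a contradiction.

The second claim follows because a virtual deadline never exceeds the real one. ∎

### B. High Criticality Mode

Shift time so that the switch occurs at $t=0$, and fix $\Delta>0$. We show that the work to be done in $[0,\Delta]$ is at most $\Delta$.

The *current job* of $\tau_i$ is the job released in $[-T_i,0)$, if there is one. At time 0, let $y_i$ be its age, $d_i=T_i-y_i$ its deadline, $e_i$ its executed amount and $q_i$ its virtual deadline. Its remaining need is at most
$$W_i=\begin{cases}0&\text{if it is finished},\\ C_i^{HI}-e_i&\text{if it is an unfinished HI job},\\ \min\{C_i^{LO}-e_i,\,C_i^{HI}\}&\text{if it is an unfinished LO job}.\end{cases}$$
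If there is no current job, put $y_i=d_i=e_i=W_i=0$. All earlier jobs are finished by Lemma 1. Hence the work of $\tau_i$ due in $[0,\Delta]$ satisfies
$$\mathrm{dem}_i(\Delta)\le\begin{cases}W_i+u_i^{HI}(\Delta-d_i)&\text{if }d_i\le\Delta,\\ 0&\text{if }d_i>\Delta.\end{cases}\tag{6}$$

Define the *excess* of $\tau_i$ as $n_i=W_i-u_i^{HI}d_i$ if $d_i\le\Delta$, and as $n_i=0$ otherwise. Let $N=\sum_in_i$. Call $\tau_i$ *active* if its current job is unfinished and $d_i\le\Delta$.

A HI task with $d_i>\Delta$ demands nothing in $[0,\Delta]$, so we treat it like a LO task that is dropped. Accordingly, we divide the tasks into two groups.

- $\mathcal H$ consists of the HI tasks with $d_i\le\Delta$.
- $\mathcal G$ consists of all other tasks. For $j\in\mathcal G$, let $m_j=u_j^{HI}$ if $\tau_j$ is a LO task and $m_j=0$ otherwise. Let $o_j=\theta_j-m_j\ge0$.

Put
$$\sigma=\sum_{i\in\mathcal H}\delta_i,\qquad O=\sum_{j\in\mathcal G}o_j,\qquad \rho=1-m-\sum_{i\in\mathcal H}u_i^{HI}.$$
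Then $\rho\ge1-U^{HI}$, and (5) gives
$$O=\rho+\eta\sigma,\qquad \eta M\le\rho.\tag{7}$$
By (6), the total demand is at most $(1-\rho)\Delta+N$. Our goal is therefore to prove that $N\le\rho\Delta$.

For $p\in[0,\Delta]$, let $X_i(p)$ be the execution of $\tau_i$ in the level-$p$ interval $[-A(p),0]$. The processor is fully used there and $\sum\theta_i=1$, so
$$N=\sum_iE_i(p),\qquad\text{where}\quad E_i(p)=n_i+X_i(p)-\theta_iA(p).\tag{8}$$
By Proposition 1, only jobs released in the interval execute in it. Thus
$$X_i(p)\le u_i^{LO}\bigl(A(p)-y_i\bigr)+e_i\ \text{ if }y_i\le A(p),\qquad X_i(p)=0\ \text{ if }y_i>A(p).\tag{9}$$

Let $L=A(\Delta)$. Then $A(p)\le L$. An active task has $q_i\le d_i\le\Delta$, so $y_i\le L$ by Proposition 1.

The next two lemmas bound the terms of (8). For $i\in\mathcal H$, let $\bar y_i=y_i$ if $\tau_i$ is active, and $\bar y_i=0$ otherwise.

**Lemma 2.** *For $i\in\mathcal H$ and $p\in[0,\Delta]$,*
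$$E_i(p)\le(1+\eta)\delta_i\bar y_i-\delta_iA(p)+\chi u_i^{LO}\bigl(L-A(p)\bigr).$$

*Proof.* Write $A=A(p)$. The last term of the bound is nonnegative.

**Case A** ($\tau_i$ is not active). Here $n_i=-u_i^{HI}d_i$ and $e_i\le u_i^{LO}(y_i+d_i)$. In both cases of (9), we get $X_i(p)\le u_i^{LO}(A+d_i)$. Hence $E_i(p)\le-\delta_iA$.

In the remaining cases $\tau_i$ is active, so $n_i=u_i^{HI}y_i-e_i$.

**Case B** ($\tau_i$ is active and $y_i\le A$). By (9),
$$E_i(p)\le(u_i^{HI}-u_i^{LO})y_i-\delta_iA=(1+\eta)\delta_iy_i-\delta_iA.$$

**Case C** ($\tau_i$ is active and $y_i>A$). Now $X_i(p)=0$, and
$$E_i(p)=(1+\eta)\delta_iy_i-\delta_iA+\bigl[u_i^{LO}(y_i-A)-e_i\bigr].$$
Under EDF-PVD, the bracket is at most $u_i^{LO}(L-A)$. Under EDF-SVD, Lemma 1 gives $q_i\ge0$, so $e_i=\theta_i(y_i+q_i)\ge u_i^{LO}y_i$ and the bracket is at most 0. ∎

For the tasks in $\mathcal G$, define
$$g(z,p)=\begin{cases}z&\text{if }z\le p,\\-A(p)&\text{if }z>p.\end{cases}$$
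The negative case is what makes the analysis tight. A job that has started and has a late virtual deadline cannot have run in a more urgent busy interval, so its task left its whole share to the others during that interval.

**Lemma 3.** *For every $j\in\mathcal G$ there is a number $z_j\in[0,\Delta]$ such that, for all $p\in[0,\Delta]$,*
$$E_j(p)\le m_j\bigl(L-A(p)\bigr)+o_j\,g(z_j,p).$$

*Proof.* If the current job executes in the level-$\Delta$ interval, let $z_j=\max\{q_j,0\}$. This is at most $\Delta$ by Proposition 1. Otherwise let $z_j=0$. Write $A=A(p)$.

**Case A** ($y_j\le A$ and $e_j>0$). The current job executes in the level-$p$ interval, so $q_j\le p$ and $q_j\le z_j$. By (9) and $u_j^{LO}\le\theta_j$,
$$E_j(p)\le n_j+e_j-\theta_jy_j.$$
For a LO task, we have $d_j=q_j\le\Delta$ and $W_j+e_j\le\theta_j(y_j+d_j)$. For a HI task, we have $n_j=0$ and $o_j=\theta_j$, and (2) gives $e_j\le\theta_j(y_j+q_j)$. In both cases $E_j(p)\le o_jq_j\le o_jz_j$.

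**Case B** ($y_j\le A$ and $e_j=0$). We have $n_j\le m_jy_j$, because either $n_j=0$, or $\tau_j$ is a LO task with $W_j\le m_j(y_j+d_j)$. So (9) gives $E_j(p)\le(m_j-\theta_j)y_j\le0$.

**Case C** ($y_j>A$). If $\tau_j$ is active, then $n_j\le m_jy_j\le m_jL$. Otherwise $n_j\le0$. Since $X_j(p)=0$,
$$E_j(p)\le m_jL-\theta_jA=m_j(L-A)-o_jA.$$

If $z_j\le p$, each of the three bounds implies the claim. If $z_j>p$, then $e_j>0$ and $q_j>p$. Only Case C is then possible, and its bound is the claim. ∎

Put
$$Y=\sum_{i\in\mathcal H}\delta_i\bar y_i,\qquad \mu=m+\chi\sum_{i\in\mathcal H}u_i^{LO},$$
and note that $\mu\le M$. Inserting Lemmas 2 and 3 into (8) gives, for every $p\in[0,\Delta]$,
$$N\le(1+\eta)Y+\mu L-(\mu+\sigma)A(p)+\sum_{j\in\mathcal G}o_j\,g(z_j,p).\tag{10}$$
We now average these inequalities, with weights chosen so that $L$ cancels.

**Lemma 4.** $N\le\rho\Delta$.

*Proof.* If $\mu+\sigma=0$, then $Y=0$ and $O=\rho$, and (10) with $p=\Delta$ gives the claim. Assume $\mu+\sigma>0$.

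*Step 1: choosing the levels.* For $k\in\mathcal H$, let $p_k=q_k$ if $\tau_k$ is active, and $p_k=0$ otherwise. By Lemma 1 and (2), $p_k\in[0,\Delta]$. Moreover,
$$A(p_k)\ge\bar y_k,\qquad \delta_k\bar y_k+\theta_kp_k\le u_k^{LO}\Delta.\tag{11}$$
Both inequalities are trivial if $\tau_k$ is not active. If it is active, the first follows from Proposition 1. The second follows from (2), which gives $\theta_k(y_k+q_k)\le u_k^{LO}(y_k+d_k)$, together with $d_k\le\Delta$.

*Step 2: averaging.* Take (10) at $p=\Delta$ with weight $\mu$, and at $p=p_k$ with weight $\delta_k$ for each $k\in\mathcal H$. The total weight is $\mu+\sigma$. The terms $\mu L-(\mu+\sigma)A(p)$ contribute
$$(\mu+\sigma)\mu L-(\mu+\sigma)\Bigl(\mu L+\sum_k\delta_kA(p_k)\Bigr)\le-(\mu+\sigma)Y,$$
where we used (11). Therefore
$$(\mu+\sigma)N\le\eta(\mu+\sigma)Y+\sum_{j\in\mathcal G}o_j\Gamma(z_j),\qquad \Gamma(z)=\mu z+\sum_{k\in\mathcal H}\delta_k\,g(z,p_k).$$
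Let $z$ be one of the numbers $z_j$ that maximizes $\Gamma$, or $z=0$ if $\mathcal G$ is empty. The sum over $\mathcal G$ is at most $O\,\Gamma(z)$.

*Step 3: removing the tasks below level $z$.* Let $K=\{k\in\mathcal H:p_k\ge z\}$, and put
$$\delta_K=\sum_{k\in K}\delta_k,\qquad Y_K=\sum_{k\in K}\delta_k\bar y_k.$$
By (11), $\Gamma(z)\le(\mu+\delta_K)z-(Y-Y_K)$. Hence
$$(\mu+\sigma)N\le\eta(\mu+\sigma)Y_K+O(\mu+\delta_K)z+\bigl[\eta(\mu+\sigma)-O\bigr](Y-Y_K).$$
By (7), the bracket equals $\eta\mu-\rho\le0$. Dropping the last term gives
$$N\le\eta Y_K+O\,\frac{\mu+\delta_K}{\mu+\sigma}\,z.\tag{12}$$

*Step 4: bounding the rest.* Sum the second inequality of (11) over $K$. Using $p_k\ge z$, $z\le\Delta$ and $a\le M$, we obtain
$$Y_K+\delta_Kz\le(\Delta-z)\sum_{k\in K}u_k^{LO}\le M(\Delta-z).\tag{13}$$
Since $(M-\mu)(\sigma-\delta_K)\ge0$, we have
$$\frac{\mu+\delta_K}{\mu+\sigma}\le\frac{M+\delta_K}{M+\sigma}.$$
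Also, (7) gives $\eta\le\rho/M$ and $O\le(\rho/M)(M+\sigma)$. Substituting these bounds into (12) and applying (13),
$$N\le\frac{\rho}{M}\bigl(Y_K+(M+\delta_K)z\bigr)\le\rho\Delta.\qquad∎$$

**Theorem 1.** *Consider an implicit-deadline GIMC task set with $U^{LO}\le1$ and $U^{HI}\le1$. EDF-PVD schedules it if*
$$(a+m)\,\varepsilon\le(1-U^{LO})(1-U^{HI}),\tag{14}$$
*and EDF-SVD schedules it if*
$$\max\{a,m\}\,\varepsilon\le(1-U^{LO})(1-U^{HI}).\tag{15}$$

*Proof.* Lemma 1 covers LO mode. For HI mode, regard the remaining work of the current jobs as released at the switch. By the processor-demand criterion [17], EDF meets all deadlines if, in every interval, the work that is both released and due in the interval is at most its length.

For an interval $[0,\Delta]$, this work is at most $(1-\rho)\Delta+N\le\Delta$ by Lemma 4. Letting $\Delta\to0$ also shows that no work is due at time 0 itself. An interval that starts later contains only jobs released in HI mode, and the criterion follows from $U^{HI}\le1$. ∎

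### C. Exactness of the Test

We now show that no test based on the four total utilizations can accept more than (15), whatever online algorithm it is designed for.

**Theorem 2.** *Fix $0<a\le h$ and $0\le m\le b$, and consider the implicit-deadline task sets with these total utilizations. Allow processor sharing.*

1. *All such GIMC task sets are schedulable online if and only if $U^{LO}\le1$, $U^{HI}\le1$ and (15) holds.*
2. *All such sets whose LO tasks are anytime tasks are schedulable online if and only if $U^{LO}\le1$, $U^{HI}\le1$ and (3) holds.*

*Proof.* **Sufficiency.** Part 1 follows from Theorem 1. For part 2 we use a fluid schedule of the kind studied in [5]. Condition (3) gives (5) with $M=a$. Run every task at rate $\theta_i$ in LO mode. In HI mode, run LO tasks at rate $u_i^{HI}$ and HI tasks at rate $\theta_i/c=u_i^{HI}+\eta u_i^{LO}$. The latter rates sum to $U^{HI}+\eta a\le1$.

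Jobs whose windows lie within one mode are clearly served. A LO job that spans the switch always has rate at least $u_i^{HI}$, which suffices for an anytime task. An unfinished HI job of age $y$ at the switch has $\theta_iy\le C_i^{LO}$. By its deadline it is offered
$$\theta_iy+\frac{\theta_i}{c}(T_i-y)=\frac{\theta_i}{c}T_i-\eta\theta_iy\ge C_i^{HI}.$$

**Necessity.** Periodic releases without overruns force $U^{LO}\le1$. If $h>a$, periodic releases after an overrun force $U^{HI}\le1$. If $h=a$, then $U^{HI}\le U^{LO}$. Nothing more is needed when $\varepsilon\le0$, so assume $\varepsilon>0$. Then $h>a$ and $b>m$.

We use two task sets, each with one HI task and one LO task released periodically from time 0. LO jobs use their full budgets, and $n$ is a large integer.

*A long HI task.* Give the HI task period 1 and the LO task period $1/n$, with any degradation rule. Let the first HI job need $h$. The switch occurs at the time $t_1\le1$ when this job has received $a$. Counting the LO jobs whose windows lie entirely before or entirely after $t_1$ gives
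$$t_1\ge a+b\,(t_1-1/n),\qquad 1-t_1\ge h-a+m\,(1-t_1-1/n).$$
Solve these for $t_1$ and $1-t_1$, add them, and let $n\to\infty$. The result is
$$\frac{a}{1-b}+\frac{h-a}{1-m}\le1.\tag{16}$$
Clearing the denominators turns (16) into (3). This proves part 2.

*A long wind-up task.* For part 1 it remains to prove $m\varepsilon\le(1-U^{LO})(1-U^{HI})$. We may assume $m>0$, so $h<1$. Let the LO task be a wind-up task with period 1, and give the HI task period $1/n\le b-m$.

First let every HI job need exactly $a/n$. Let $t^*<1$ be the time at which the first LO job completes its optional part. Then
$$t^*\ge b-m+a\,(t^*-1/n).$$

Let $k=\lfloor nt^*\rfloor\ge1$. In a second run, let the $k$-th and all later HI jobs need $h/n$. The algorithm behaves identically in the two runs until the $k$-th job has received $a/n$. The switch therefore occurs at a time $t_1$ with $t^*-2/n\le t_1\le k/n\le t^*$. At that time the LO job has executed at most $b-m$, so it still needs $m$. The HI jobs $k+1,\dots,n$ need at least $h(1-t^*)$. Thus
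$$m+h(1-t^*)\le1-t^*+2/n.$$
Solving the last two inequalities for $t^*$ and $1-t^*$, adding, and letting $n\to\infty$ gives
$$\frac{b-m}{1-a}+\frac{m}{1-h}\le1.\tag{17}$$
This is (16) with $(a,h)$ and $(m,b)$ exchanged. The exchange preserves $\varepsilon$ and swaps $U^{LO}$ with $U^{HI}$. So (17) is equivalent to $m\varepsilon\le(1-U^{LO})(1-U^{HI})$. ∎

Theorem 2 says how much degraded service can be promised on the basis of the total utilizations. For $\varepsilon>0$ and $U^{LO}<1$, condition (15) reads
$$m\le\min\{\,1-h-\eta a,\;\;c\,(1-h)\,\}.$$
Only the first limit applies to anytime tasks. In the example of Section III-D, the two limits are $2/5$ and $1/6$.

Before the switch, neither algorithm uses the reduced budgets or the degradation rules. These may therefore be chosen at the switch itself, provided the corresponding test holds.

## V. Speedup Factor

A clairvoyant scheduler knows in advance whether an overrun will occur. If one will, it may give the LO jobs their reduced budgets from the start. This leads to the following benchmark, as in [2], [4].

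**Definition 2.** A workload is *clairvoyantly feasible* if it is feasible at unit speed both when all jobs need $C^{LO}$ and when all jobs need $C^{HI}$. An algorithm has *speedup factor* $s$ for a class of workloads if it schedules every clairvoyantly feasible member of the class on a processor of speed $s$.

For implicit deadlines, clairvoyant feasibility means $U^{LO}\le1$ and $U^{HI}\le1$ [18]. Running at speed $s$ is equivalent to dividing all budgets by $s$.

**Theorem 3.** *For implicit-deadline GIMC task sets, EDF-PVD and EDF-SVD have speedup factor $4/3$. No online algorithm has a smaller one.*

*Proof.* After scaling, $U^{LO}\le3/4$ and $U^{HI}\le3/4$. Put $x=a+m$. Then
$$\varepsilon=U^{LO}+U^{HI}-1-x\le\tfrac12-x,$$
and so
$$x\varepsilon\le x\left(\tfrac12-x\right)\le\tfrac1{16}\le(1-U^{LO})(1-U^{HI}).$$
Thus (14) holds, and with it (15). The lower bound already holds for the classical model [2]. It is also the case $\alpha=1/3$, $\lambda=0$ of Theorem 4 below. ∎

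Following [4], let $\alpha=a/h$ and $\lambda=m/b$. If either ratio equals 1, clairvoyant feasibility implies $\varepsilon\le0$, and no speedup is needed. For the other values, define
$$f(\alpha,\lambda)=1+\frac{(1-\lambda)\bigl(\sqrt{4\alpha-3\alpha^2}-\alpha\bigr)}{2(1-\alpha\lambda)}.$$
This is the function given as an upper bound in [4, Theorem 4], with its denominator rationalized.

**Theorem 4.** *Let $0<\alpha<1$ and $0\le\lambda<1$, and allow processor sharing. For implicit-deadline task sets with these ratios, the smallest speedup factor of an online algorithm is $f(\alpha,\lambda)$ if the LO tasks are anytime tasks. In the GIMC model it is*
$$\max\{f(\alpha,\lambda),\,f(\lambda,\alpha)\}=f\bigl(\max\{\alpha,\lambda\},\,\min\{\alpha,\lambda\}\bigr),$$
*and EDF-SVD attains it.*

*Proof.* The clairvoyantly feasible pairs $(b,h)$ form a quadrilateral with vertices $(0,0)$, $(1,0)$, $(0,1)$ and
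$$(b_0,h_0)=\Bigl(\frac{1-\alpha}{1-\alpha\lambda},\;\frac{1-\lambda}{1-\alpha\lambda}\Bigr).$$
At speed $s>1$, condition (16) becomes
$$h\le\Bigl(\frac{\alpha}{s-b}+\frac{1-\alpha}{s-\lambda b}\Bigr)^{-1}.$$
The right side is a weighted harmonic mean of positive affine functions of $b\in[0,1]$, so it is concave. The condition therefore defines a convex set. This set contains the first three vertices, so it contains the quadrilateral exactly when it contains $(b_0,h_0)$.

At that vertex, $U^{LO}=U^{HI}=1$ and $b_0+h_0-1=(1-\alpha)h_0$. In the form (3), the condition reads
$$\alpha h_0\bigl((1-\alpha)h_0-(s-1)\bigr)\le(s-1)^2.$$
This quadratic inequality is equivalent to $s\ge f(\alpha,\lambda)$. By symmetry, (17) holds on the whole quadrilateral exactly when $s\ge f(\lambda,\alpha)$.

Theorems 1 and 2 now give both optimal factors. Finally, at $(b_0,h_0)$ we have $a\ge m$ exactly when $\alpha\ge\lambda$. This determines which of the two conditions is stronger. ∎

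Table I lists some values. The anytime assumption makes no difference when $\lambda\le\alpha$. Liu et al. [4] observed that increasing $\lambda$ lowers $f(\alpha,\lambda)$. The first column shows that this monotonicity fails without the anytime assumption.

**Table I.** Optimal speedup factor in the GIMC model. The anytime value is in parentheses where it differs.

| | $\alpha=0.1$ | $\alpha=0.3$ | $\alpha=0.5$ | $\alpha=0.7$ |
|---|---|---|---|---|
| $\lambda=0$ | 1.254 | 1.332 | 1.309 | 1.227 |
| $\lambda=0.1$ | 1.231 | 1.308 | 1.293 | 1.219 |
| $\lambda=0.3$ | 1.308 (1.183) | 1.256 | 1.254 | 1.201 |
| $\lambda=0.5$ | 1.293 (1.134) | 1.254 (1.195) | 1.206 | 1.174 |
| $\lambda=0.7$ | 1.219 (1.082) | 1.201 (1.126) | 1.174 (1.143) | 1.133 |

The factor 4/3 cannot be obtained by the method that works for anytime tasks. A *dual-rate fluid* algorithm [5], [14] runs each task at one fixed rate before the switch and at another fixed rate after it.

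**Proposition 2.** *For implicit-deadline GIMC task sets, every dual-rate fluid algorithm has speedup factor at least $3/2$.*

*Proof.* Take two tasks of period 6: a HI task with budgets $(1,5)$ and a wind-up task with budgets $(5,1)$. Then $U^{LO}=U^{HI}=1$. Let their rates be $x_1,x_2$ before the switch and $x_1',x_2'$ after it, where each pair sums to at most $s$.

An overrunning HI job requires $1/x_1+4/x_1'\le6$. The releases can be timed so that the switch occurs just as the optional part of a LO job ends, which requires $4/x_2+1/x_2'\le6$. By the Cauchy–Schwarz inequality, $1/x_1+4/x_2\ge9/s$ and $4/x_1'+1/x_2'\ge9/s$. Hence $18/s\le12$. ∎

## VI. Extension to Elastic Tasks

An *elastic* LO task [8], [4] keeps its budget $C_i^{LO}$ in HI mode, but its period and relative deadline become $T_i^{max}\ge T_i$. If a job released at $r$ is unfinished at the switch, its deadline moves to $r+T_i^{max}$, and the next release comes no earlier than that. For such a task, put $u_i^{HI}=C_i^{LO}/T_i^{max}$. Clairvoyant feasibility again means $U^{LO}\le1$ and $U^{HI}\le1$.

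**Theorem 5.** *Theorems 1 and 3 remain true when any of the LO tasks are elastic.*

*Proof.* Nothing changes in LO mode. The proof of Theorem 1 uses only two facts about HI mode. The first is that jobs released after the switch demand at most $u_i^{HI}$ times the length of any interval containing their windows. This is clear for an elastic task. The second is (6), which we verify with $C_i^{HI}=u_i^{HI}T_i$ in the definition of $W_i$.

If the task has no unfinished job, (6) follows from the first fact. Otherwise, the new deadline is $d_i'=d_i+T_i^{max}-T_i\ge d_i$. The demand is 0 for $\Delta<d_i'$. For $\Delta\ge d_i'$ it is at most
$$C_i^{LO}-e_i+u_i^{HI}(\Delta-d_i')=C_i^{HI}-e_i+u_i^{HI}(\Delta-d_i).$$
Since $C_i^{HI}-e_i\le\min\{C_i^{LO}-e_i,\,C_i^{HI}\}=W_i$, inequality (6) holds. ∎

## VII. Extension to Arbitrary Deadlines

Now let the workload be any sequence of independent jobs, with finitely many releases in each bounded interval. A job reveals its deadline, criticality and two budgets when it is released. The semantics are those of Section III-B, so deadlines do not change at the switch. This setting includes constrained-deadline sporadic tasks.

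Let $\varphi=(1+\sqrt5)/2$. We use the identities $1+1/\varphi=\varphi$ and $1/\varphi+1/\varphi^2=1$.

The algorithm simulates two unit-speed EDF schedules. In $S^{LO}$ every job needs exactly $C^{LO}$, and in $S^{HI}$ every job needs exactly $C^{HI}$. Both can be computed online. The real processor, of speed $\varphi$, is shared as follows.

- Before the switch, the job running in $S^{LO}$ is offered rate 1, and the job running in $S^{HI}$ is offered rate $1/\varphi$.
- After the switch, the two rates are exchanged.

The rates add if both schedules run the same job. Capacity offered to a finished job is left unused.

**Theorem 6.** *For independent jobs with arbitrary deadlines and degradation rules satisfying (1), this algorithm has speedup factor $\varphi$. No online algorithm has a smaller one.*

*Proof.* By clairvoyant feasibility and the optimality of EDF, both simulated schedules meet all deadlines. A job whose deadline precedes the switch is offered at least $C^{LO}$. A job released at or after the switch is offered at least $C^{HI}$.

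Consider a job that is unfinished at the switch. Suppose that by then it has received $v$ in $S^{LO}$ and $w$ in $S^{HI}$. Its real execution is $e=v+w/\varphi\le C^{LO}$. Between the switch and its deadline it is offered
$$B=\frac{C^{LO}-v}{\varphi}+C^{HI}-w.$$
For a HI job, the inequality $C^{LO}-v\ge w/\varphi$ gives
$$B\ge C^{HI}-w+\frac{w}{\varphi^2}=C^{HI}-\frac{w}{\varphi}\ge C^{HI}-e.$$
For a LO job, we bound the minimum in (1) by a weighted average:
$$R(e)\le\frac{C^{LO}-e}{\varphi}+\frac{C^{HI}}{\varphi^2}=\frac{C^{LO}-v}{\varphi}+\frac{C^{HI}-w}{\varphi^2}\le B.$$
So all deadlines are met.

The lower bound is that of [6]. At time 0, release a LO job with deadline 1 and budgets $(1,0)$, and a HI job with deadline $\varphi$ and budgets $(\varphi-1,\varphi)$. This workload is clairvoyantly feasible. Let $s<\varphi$.

In the run where the HI job needs $\varphi-1$, the LO job must receive one unit by time 1. The HI job then has at most $s-1<\varphi-1$ at time 1. Up to that time, the algorithm behaves identically in the run where the HI job needs $\varphi$. In that run it must execute $1+\varphi=\varphi^2>s\varphi$ units by time $\varphi$, which is impossible. ∎

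## VIII. Conclusions

For two criticality levels on one preemptive processor, the optimal speedup factors do not depend on the anytime assumption. Under degradation rules satisfying (1), they are 4/3 for implicit-deadline tasks and the golden ratio for independent jobs with arbitrary deadlines. These are the same factors as when low-criticality work is discarded. The assumption does affect the utilization region for implicit deadlines, and its entire effect is to replace $\max\{U_{HI}^{LO},U_{LO}^{HI}\}$ by $U_{HI}^{LO}$.

The exactness in Theorem 2 concerns tests based on the four total utilizations, so an individual task set outside the region may still be schedulable. EDF-SVD and the algorithm of Section VII use processor sharing, while EDF-PVD does not. Running a fallback version speculatively before the switch lies outside our model. It might enlarge the region, but it cannot improve the two worst-case factors, because their lower bounds use $C^{HI}=0$. Degradation in several successive steps, and the optimal speedup on multiprocessors, remain open for non-anytime tasks.
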